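# Accuracy limits of non-overshooting control for an axisymmetric UAV in weak gusts

Claude

*Autonomous unpublished manuscript*

*Abstract:* A non-overshooting controller for a UAV has to bring each position error into a one-sided corridor $[0,W_i]$. This paper determines which corridors are attainable by any causal controller on the nonlinear, underactuated rigid-body model. The vehicle has equal roll and pitch inertias and bounded thrust, torque and angular rate. The gust acceleration is only assumed to be bounded by $L$, a small fraction of gravity $g$. The answer holds up to a factor that depends only on the thrust-to-weight ratio. Let $\mu$ and $N$ be the normalized torque and rate limits, and let $W_h$ be the smaller horizontal width. A corridor is attainable when $W_h\gtrsim\max\{L^3/(gN)^2,L^2/(g\mu)\}$, or when $W_h,W_z\gtrsim L/N^2$ and $W_hW_z\gtrsim gL/N^4$, and in no other case. Thus the torque barrier on horizontal accuracy can be passed, but only by giving up vertical accuracy. For narrow corridors and weak torque, the exchange has the asymptotically sharp form $W_hW_z\ge 2\pi gL/N^4$. The characterization extends to gusts with any concave modulus of continuity, for corridors of moderate aspect ratio. The controllers avoid overshoot from every state at which overshoot can be avoided, at bounded speed, against slightly stronger gusts.

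**Nomenclature**

| Symbol | Meaning |
|---|---|
| $e=(e_x,e_y,e_z)$ | position error |
| $\hat x,\hat z$ | horizontal and upward unit vectors |
| $b$ | unit thrust axis |
| $w$ | angular momentum divided by the roll inertia |
| $f,\ u$ | thrust per unit mass; torque divided by the roll inertia |
| $F,\mu,N$ | bounds on $f$, $\lvert u\rvert$, $\lvert w\rvert$ |
| $d,L,\omega$ | gust, its bound, its modulus of continuity |
| $W=(W_x,W_y,W_z)$ | corridor widths |
| $W_h$ | $\min\{W_x,W_y\}$ |
| $T,\nu,\tau$ | response time, coning rate, slope of the cone |

## 1. Introduction

A UAV that docks, lands or inspects a wall must come close to its target without passing it, whatever the wind does. The subject of this paper is how close it can stay.

Non-overshooting design is well developed for a single channel. Krstic and Bement [2] treat strict-feedback systems by backstepping, with an approximate guarantee under disturbances. Polyakov and Krstic [3] obtain finite-time convergence for integrator chains. Ruderman and Efimov [4] give a second-order sliding mode law for bounded matched disturbances. Wang and Mao [1], whose paper is the starting point here, combine a reaching subsystem with a sliding subsystem and ask only that the disturbance be bounded. They apply their law to the six coordinates of a quadrotor, each regarded as a double integrator with its own input.

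A quadrotor, however, pushes along one axis only. A side gust violates the matching condition [5] on which exact sliding mode rejection rests, as [6] also stresses. Robust geometric controllers give an ultimate bound on the error [7], and reachability methods compute tracking bounds numerically for near-hover models [8]. These results concern one controller or one reduced model. They do not say what the best controller for the rigid body can achieve.

The distinction matters because a multirotor need not fly near hover. It can hold position while spinning [9], and it can be steered by pulsing its thrust once per turn [10]. Rapid reorientation also permits practical tracking of trajectories that cannot be flown exactly [11]. Producing a mean effect from two synchronized oscillations is a classical idea [12,13], and the product law below is a relative of Brockett's area rule [12]. A lower bound on the error has to cover all such maneuvers.

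The contributions are as follows.

1) For weak bounded gusts, all attainable corridors are found up to a constant factor, for every torque limit and rate limit (Theorem 3.1). Two flight modes suffice: level flight and steady coning.

2) The result is extended to every concave modulus of continuity of the gust, with a restriction on the aspect ratio in one direction of the equivalence (Theorem 3.2).

3) For narrow corridors and weak torque, the constant in the exchange between horizontal and vertical accuracy is shown to be $2\pi$ (Theorem 3.3).

4) Controllers are constructed that attain these corridors. They do so without overshoot whenever overshoot is avoidable at bounded speed with some gust margin (Theorem 5.1).

To the author's knowledge, neither the characterization nor the sharp product law has appeared before.

## 2. Problem description and analysis

*2.1 Model*

Let $e$ be the position minus the reference. The vehicle is described by

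$$\ddot e=fb-g\hat z+d,\qquad \dot b=w\times b,\qquad \dot w=u,\qquad |b|=1. \tag{1}$$

Section 6 derives (1) from the rigid-body equations without approximation. Measurable inputs $(f,u)$ are *admissible* if, at all times,

$$0\le f\le F,\qquad |u|\le\mu,\qquad |w|\le N, \tag{2}$$

where $F>g$ and $\mu,N>0$. Initial states satisfy $|w(0)|\le N$. The attitude is unrestricted. As in [1], the reference acceleration is included in $d$.

*2.2 Gusts and controllers*

Let $\omega:(0,\infty)\to(0,\infty)$ be concave, nondecreasing and bounded. Put $\omega(0)=0$ and $L=\frac12\sup\omega$. The class $\mathcal D(\omega)$ consists of the measurable gusts with

$$|d(t)|\le L,\qquad |d(t)-d(s)|\le\omega(|t-s|). \tag{3}$$

The choice $\omega\equiv2L$ on $(0,\infty)$ gives all gusts bounded by $L$, which is the assumption of [1].

A *controller* is any rule that assigns admissible inputs to each gust in the class, so that the inputs on $[0,t]$ depend only on the gust on $[0,t]$. This covers every well-posed deterministic feedback, with or without memory, and it allows the gust to be measured.

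*2.3 Performance metric*

**Definition 2.1** (*Attainable corridor*): A corridor $W\in[0,\infty)^3$ is *attainable* from an initial state if some controller ensures, for every gust in the class,

$$0\le\liminf_{t\to\infty}e_i(t)\le\limsup_{t\to\infty}e_i(t)\le W_i,\qquad i=x,y,z. \tag{4}$$

It is *attained without overshoot* if, in addition, $e_i(t)\ge0$ for all $t\ge0$ and all $i$.

The lower bounds use only (4). Approaching from the opposite side in any coordinate changes nothing in the proofs.

## 3. Attainable non-overshooting corridors

*3.1 Two ways to oppose a gust*

This subsection is an informal guide to the theorems.

In *level flight*, the vehicle tilts by about $L/g$. This takes a time $T\approx\max\{L/(gN),\sqrt{L/(g\mu)}\}$, during which it drifts by about $LT^2$.

In *coning flight*, $w=\nu\hat z$, and $b$ circles the vertical with slope $\tau$. This motion needs no torque. The rotating thrust makes the vehicle sway over a width $2g\tau/\nu^2$. Pumping the altitude over a width $W_z$, in step with the rotation, yields a mean side force of at most $\tau\nu^2W_z/\pi$. Setting this force equal to $L$ and eliminating $\tau$ gives $W_hW_z=2\pi gL/\nu^4$.

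The theorems show that no other maneuver does essentially better.

*3.2 Bounded gusts*

Let $\mathcal R$ be the set of corridors that satisfy at least one of

$$W_h\ge\max\Big\{\frac{L^3}{g^2N^2},\frac{L^2}{g\mu}\Big\}, \tag{5}$$

$$\min\{W_h,W_z\}\ge\frac{L}{N^2}\quad\text{and}\quad W_hW_z\ge\frac{gL}{N^4}. \tag{6}$$

**Theorem 3.1** (*Attainable corridors for bounded gusts*): There is a constant $C_*$, depending only on $F/g$, with the following property. Let $\omega\equiv2L$ and $0<L\le g/C_*$.

1) If $W$ is attainable from some initial state, then $C_*W\in\mathcal R$.

2) If $W/C_*\in\mathcal R$, then $W$ is attainable from every initial state.

See the Appendix for the proof. ∎

*3.3 Gusts with a modulus of continuity*

For general $\omega$, conditions (5) and (6) are replaced by the following.

**(A)** There is $T>0$ such that
$$\omega(T)\le g\min\{NT,\mu T^2\},\qquad W_h\ge\omega(T)T^2 .$$

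**(B)** There are $\nu\in(0,N]$ and $T\ge1/\nu$ such that
$$\omega(T)\le \frac{g\mu T}{\nu},\qquad \nu^2\min\{W_h,W_z\}\ge\omega(T),\qquad \nu^4W_hW_z\ge g\,\omega(T).$$

In (B), the torque turns the axis of the cone at a rate of at most $\mu/\nu$. The thrust has to cover the part $\omega(T)$ of the gust that the axis cannot follow.

**Theorem 3.2** (*General gust classes*): There is a constant $C_*$, depending only on $F/g$, such that the following holds for every $\omega$ with $L\le g/C_*$.

1) If $W$ is attainable from some initial state, then (A) or (B) holds with $\omega/C_*$ in place of $\omega$.

2) If (A) holds with $C_*\omega$ in place of $\omega$, then $W$ is attainable from every initial state.

3) The same is true of (B), provided that $\omega\equiv2L$ or $L/g\le W_z/W_h\le g/L$.

See the Appendix for the proof. ∎

**Remark 3.1** (*Exact convergence is impossible*): Both (A) and (B) force $W_h>0$. Hence, under (2), no controller drives a horizontal error to zero for all gusts in the class. This remains so when the gusts have a bounded derivative.

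*3.4 The sharp exchange between horizontal and vertical accuracy*

**Theorem 3.3** (*Product law*): For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $F/g$, with the following property. Let $L\le g$ and $N^2\max\{W_h,W_z\}\le\delta g$.

1) If $N^4W_hW_z\ge(1+\varepsilon)\,2\pi gL$, then $W$ is attainable from every initial state, for every $\mu>0$.

2) Suppose that some $T>0$ satisfies

$$g\mu T^2\le\delta L,\qquad W_h\le\delta LT^2,\qquad \omega(T/2)\ge2(1-\delta)L. \tag{7}$$

If $W$ is attainable from some initial state, then $N^4W_hW_z\ge(1-\varepsilon)\,2\pi gL$.

See the Appendix for the proof. ∎

**Remark 3.2** (*Meaning of (7)*): For $\omega\equiv2L$, condition (7) says that $W_h\le\delta^2L^2/(g\mu)$, so the corridor is much narrower than the torque barrier in (5). For any fixed $\omega$ and $W$, condition (7) holds when $\mu$ is small enough.

## 4. Examples on attainable corridors

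Here $L\le g/C_*$, and $\asymp$ means equality up to factors that depend only on $F/g$.

**Example 4.1** (*Equal widths*): For bounded gusts, the least common width of the three coordinates is

$$W\asymp\max\Big\{\frac{L^3}{g^2N^2},\ \min\Big\{\frac{L^2}{g\mu},\ \frac{\sqrt{gL}}{N^2}\Big\}\Big\}.$$

| Range of $\mu/N^2$ | Least width | Flight mode |
|---|---|---|
| above $g/L$ | $L^3/(gN)^2$ | level, limited by rate |
| between $(L/g)^{3/2}$ and $g/L$ | $L^2/(g\mu)$ | level, limited by torque |
| below $(L/g)^{3/2}$ | $\sqrt{gL}/N^2$ | coning |

In the first two ranges, no maneuver improves on level flight by more than a constant factor.

**Example 4.2** (*Exact altitude*): If $W_z=0$, then (6) and (B) are excluded. The least horizontal width is then that of level flight, however fast the vehicle is allowed to spin.

**Example 4.3** (*Hölder gusts at exact altitude*): Let $W_z=0$ and $\omega(h)=\min\{2L,\Gamma h^r\}$ with $0<r\le1$. Put $T=(\Gamma/(g\mu))^{1/(2-r)}$, and suppose that $\Gamma T^r$ is a sufficiently small fraction of $\min\{L,gNT\}$. Then the least width is $W_h\asymp\Gamma T^{2+r}$. It scales as $\mu^{-7/5}$ for $r=1/3$, and it is of order $\Gamma^4/(g\mu)^3$ for Lipschitz gusts.

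## 5. Non-overshooting control of the underactuated vehicle

The division into a reaching subsystem and a holding subsystem, and the use of tanh smoothing, follow [1]. Write $\ell=\omega(T)$. A subscript $h$ on a vector denotes its horizontal part. Past gusts are available to the controller through $d=\ddot e-fb+g\hat z$.

*5.1 First subsystem*

Step 1: With $f=g$, bring $w$ to zero along a straight line. For the level mode, turn $b$ to $\hat z$ by a slow rest-to-rest rotation. For the coning mode, turn $b$ to the cone of slope $\tau$ about $\hat z$, and then raise $w$ along $\hat z$ to $\nu\hat z$. This step ends at a time $t_1$ that is bounded independently of the initial state.

Step 2: Start an internal reference $q$ at $t_1$, with initial values given below. Let $\chi$ rise linearly from 0 to 1 on $[t_1,t_2]$, where $t_2-t_1=LT/\ell$. On this interval put $\ddot q=(1-\chi)d$.

Step 3: After $t_2$, steer each $q_i$ to rest at $W_i/2$ in minimum time under $|\ddot q_i|\le\gamma/2$, where $\gamma=\ell$.

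For $t\ge t_1$ put $y=e-q$ and $\tilde d=d-\ddot q$. The task of the second subsystem is to keep

$$|y_h|\le W_h/2,\qquad |y_z|\le W_z/2. \tag{8}$$

*5.2 Direction of the mean thrust*

Both modes use the following filter in $\mathbb R^3$. It starts from zero at $t_1$ and is driven by a signal $\hat d$ specified below:

$$\dot I=Y,\qquad \ddot Y=v+\hat d,\qquad \ddot v=-\frac{I}{T^5}-\frac{5Y}{T^4}-\frac{10\dot Y}{T^3}-\frac{10v}{T^2}-\frac{5\dot v}{T}. \tag{9}$$

Put $G=|g\hat z+v|$ and $a=(g\hat z+v)/G$.

**Lemma 5.1** (*Filter bounds*): Suppose that $\hat d$ vanishes before $t_1$, that $|\hat d|\le5L$, and that $|\hat d(t)-\hat d(s)|\le6\ell$ for $|t-s|\le T$. Then, for an absolute constant $C_1$,

$$|v|\le C_1L,\qquad \max\{|Y|/T^2,\ |v+\hat d|,\ T|\dot v|,\ T^2|\ddot v|\}\le C_1\ell. \tag{10}$$

See the Appendix for the proof. ∎

*5.3 Second subsystem: level mode*

Choose $q(t_1)$ and $\dot q(t_1)$ so that $y=\dot y=0$ at $t_1$. Let $\sigma=\dot y_z+k_zy_z$ and $\sigma_0=C_1\ell/(4k_z)$, with a gain $k_z>0$. Use

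$$u=a\times\ddot a,\qquad f=G+P,\qquad Pa_z=-2C_1\ell\tanh(\sigma/\sigma_0),\qquad \hat d=\tilde d+Pa_h. \tag{11}$$

Then $w=a\times\dot a$ and $b=a$. If $W_z=0$, use instead the equivalent control of the ideal sliding mode, $Pa_z=-(v_z+\tilde d_z)$.

*5.4 Second subsystem: coning mode*

Take $\hat d=\tilde d$. Let $Q$ be the smallest rotation that takes $\hat z$ to $a$, and let $\Omega$ be its angular velocity. Let $\varphi=\nu(t-t_1)$, and denote $d/d\varphi$ by a prime. Let $\zeta(\varphi)$ be the unit vector along $b_h(t_1)$, rotated about $\hat z$ through $\varphi$. Use

$$u=\nu\dot a+\dot\Omega,\qquad f=(G+P)\sqrt{1+\tau^2}. \tag{12}$$

Then $w=\nu a+\Omega$ and $b=Q(\hat z+\tau\zeta)/\sqrt{1+\tau^2}$, because these expressions solve (1).

The modulation $P$ and a pumping profile $Z$ are chosen once per turn. The planned ripple, the remaining error and the sliding variable are

$$\xi=\frac{Za-\tau GQ\zeta}{\nu^2},\qquad X=\nu^2(y-\xi),\qquad S=X'+kX. \tag{13}$$

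Choose $q(t_1)$ and $\dot q(t_1)$ so that $X=X'=0$ at $t_1$. Fix $\epsilon\in(0,1/4]$ and $\Delta>0$. At the start of each turn set $U=-(1+4\epsilon)\Delta S/|S|$, with $U=0$ if $S=0$. During that turn use

$$Z=-\frac{\pi|U_h|}{2\tau}\,\psi(\varphi)\tanh\Big(\rho\,\frac{U_h\cdot\zeta}{|U_h|}\Big),\qquad P=U_z(1-\cos2\varphi)+Z'', \tag{14}$$

with $Z=0$ if $U_h=0$. Here $\psi$ is a smooth $2\pi$-periodic cutoff with values in $[0,1]$ that vanishes near $\varphi=0$. So $Z$ is smooth, and the thrust is continuous from one turn to the next. Define the corrective acceleration

$$A=(P-Z'')\hat z+\tau P\zeta .$$

**Lemma 5.2** (*Sliding once per turn*): There are $\psi$, $\rho$, $k$ and $C_\epsilon$, depending only on $\epsilon$, such that for $0<\tau\le1$,

$$|Z|\le\frac{\pi(1+4\epsilon)\Delta}{2\tau},\qquad |Z|+|Z'|+|P|\le\frac{C_\epsilon\Delta}{\tau},\qquad |A|\le C_\epsilon\Delta .$$

If moreover $|X''-A|\le(1+\epsilon)\Delta$, then $|X|\le C_\epsilon\Delta$ for all $t\ge t_1$.

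See the Appendix for the proof. ∎

*5.5 Absence of overshoot*

**Theorem 5.1** (*Non-overshooting approach*): Let $W$ be a corridor that Theorem 3.1, 3.2 or 3.3 asserts to be attainable.

1) From every initial state, the controller brings $e$ into the corridor in finite time and keeps it there. There is a constant $D$, depending on the problem data, such that no overshoot occurs if $\min_ie_i(0)\ge D(1+|\dot e(0)|^2)$.

2) Suppose that, from a given initial state and for some $\lambda>1$, some controller keeps all $e_i\ge0$ and keeps $\dot e$ bounded for every gust in $\mathcal D(\lambda\omega)$. Then $W$ is attained without overshoot from that state for the class $\mathcal D(\omega)$.

See the Appendix for the proof. ∎

## 6. UAV application

*6.1 Reduction of the flight dynamics*

Consider a multirotor with parallel rotors, equal roll and pitch inertias $J$, and yaw inertia $J_\psi$. The vehicle of [1] has $J=0.25$ and $J_\psi=0.5\ \mathrm{kg\,m^2}$. Let $Jw$ and $Ju$ be the angular momentum and the torque in the inertial frame. Then $\dot w=u$. The angular velocity differs from $w$ by a multiple of $b$, so $\dot b=w\times b$. Newton's law gives the first equation of (1). The quantity $|w|$ is the norm of the three body rates, with the yaw rate weighted by $J_\psi/J$.

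By Remark 3.1, the exact convergence that [1] obtains for a scalar channel cannot carry over to the horizontal coordinates of this vehicle. This is consistent with the small nonzero errors reported in the flight tests there.

*6.2 Limitations*

The lower bounds remain valid under further restrictions on inputs or information, such as rotor coupling, motor lag and sensor noise. The constructions assume exact measurements and no motor lag. Rotational drag, torque disturbances and unequal roll and pitch inertias are not treated. The constants $C_*$ and $\delta$ are not optimized, and the leading constant is identified only in Theorem 3.3. For nonconstant $\omega$, part 3 of Theorem 3.2 leaves extreme aspect ratios open. No flight tests are reported.

## 7. Conclusions

For an axisymmetric multirotor in weak bounded gusts, the attainable non-overshooting corridors are described, up to a constant factor, by (5) and (6). Level flight attains (5) and coning attains (6). Horizontal accuracy beyond the torque barrier costs vertical accuracy. For narrow corridors and weak torque, the least product of the two widths is asymptotic to $2\pi gL/N^4$. The exact constants of level flight and the case of unequal inertias remain open.

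## Appendix

Below, $c$ and $C$ denote positive constants that depend only on $F/g$ and may change from line to line. We use $\omega\le2L\le2g$ throughout.

### Proof of Theorems 3.1 and 3.2

For $\omega\equiv2L$, conditions (A) and (B) reduce to (5) and (6) up to absolute factors; in (B), take $\nu=N$ and $T$ large. So it suffices to prove Theorem 3.2. Part A extracts two flights that resist opposite gusts from the same state. Part B deduces necessity. Parts C and D verify the two controllers.

**A. The two-gust test**

Let $W$ be attainable, and assume without loss of generality that $W_h=W_x$. Put $x=e_x-W_x/2$ and $z=e_z-W_z/2$. Fix $H>W_x/2$, $V>W_z/2$ and $h_*>0$.

We claim that some state has the following property: for each of the gusts $d^\pm(t)=\pm\frac12\omega(t)\hat x$, an admissible input keeps

$$|x|\le H,\qquad |z|\le V\qquad\text{on }[0,h_*]. \tag{15}$$

Suppose not. On the successive intervals $[2jh_*,2(j+1)h_*]$ put
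$$d(t)=\pm\tfrac12\,\omega\big(\operatorname{dist}(t,2h_*\mathbb Z)\big)\,\hat x,$$
with a sign for which (15) cannot be kept from the state at time $2jh_*$. Causality makes this inductive choice legitimate. The gust belongs to $\mathcal D(\omega)$. Indeed, within one interval this follows from the subadditivity of $\omega$, and for $t,s$ in different intervals both distances are at most $|t-s|$. Under this gust the bounds in (15) fail at arbitrarily late times, contrary to (4). This proves the claim.

Start from such a state at time 0, and mark the two flights by $\pm$. By concavity, for every $T\le h_*$,

$$\omega(T)/4\le\pm d_x^\pm\le\omega(T)/2\qquad\text{on }[T/2,T]. \tag{16}$$

We need two elementary estimates. First, if $\dot b_j=w_j\times b_j$ for $j=1,2$, with the same initial unit vector, then

$$|b_1(t)-b_2(t)|\le\int_0^t|w_1-w_2|. \tag{17}$$

Second, let $K$ be the triangular weight of integral one on a subinterval of $[0,h_*]$ of length $2h$. For any $\theta$ with Lipschitz derivative, two integrations by parts give

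$$\Big|\int K\ddot x\Big|\le\frac{4H}{h^2},\qquad \Big|\int K\theta\ddot z\Big|\le V\Big(\frac{4\max|\theta|}{h^2}+\frac{4\max|\dot\theta|}{h}+\int K|\ddot\theta|\Big). \tag{18}$$

**Lemma A.1:** There are $\kappa_0,c_1>0$, depending only on $F/g$, with the following property. Let $T\le h_*$, $\ell=\omega(T)$, $\nu\ge0$ and $0<\kappa\le\kappa_0$. Let $b^0(\varphi)$ be $b(0)$ rotated through $\varphi$ about a fixed axis, and suppose that

$$|b^\pm(t)-b^0(\varphi^\pm(t))|\le4\kappa\ell/g\qquad\text{on }[0,T]. \tag{19}$$

1) If $\varphi^\pm=\nu t$ and $\nu T\le8\pi$, then $H\ge c\ell T^2$.

2) Suppose that $\nu T\ge8\pi$, $\nu/2\le\dot\varphi^\pm\le2\nu$ and $|\ddot\varphi^\pm|\le\kappa\ell\nu/(gT)$. Then $\nu^2H\ge c\ell$. If also $\nu^2V\le c_1g$, then $b^0_z\ge\beta:=g/(4F)$ everywhere, and $M=\max|b^0_x/b^0_z|$ satisfies

$$gM\le C\nu^2H,\qquad \ell\le CH/T^2+C\nu^2VM. \tag{20}$$

The constants do not depend on $\kappa$.

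*Proof.* Take $\kappa_0\le g/(32F)$. Since $0\le f\le F$, (16) and (19) give

$$\pm\ddot x^\pm\ge\ell/8\quad\text{at those times in }[T/2,T]\text{ where }\pm b^0_x(\varphi^\pm)\ge0. \tag{21}$$

The function $b^0_x$ has the form $B_0+B_1\cos(\varphi-\varphi_1)$. In case 1) it changes sign at most four times in $(T/2,T)$, so it has one sign on an interval of length $T/10$. Applying (18) and (21) there proves 1).

In case 2), $b^0_x$ has one sign on half of the circle. On $[T/2,T]$ the phase advances by at least $2\pi$. So (21) holds, for the flight of that sign, on an interval of length $\pi/(4\nu)$. Thus $\nu^2H\ge c\ell$.

Now let $\nu^2V\le c_1g$. If $b_z^0<\beta$ at some phase, then $b^0_z(\varphi^+)\le2\beta$ on a time interval of length $\beta/(2\nu)$. There,
$$\ddot z^+\le F(2\beta+8\kappa)-g\le-g/4 .$$
By (18) with $\theta=1$, this gives $\nu^2V\ge g\beta^2/256$, which is excluded by taking $c_1<\beta^2/256$. Hence $b^0_z\ge\beta$ and $M\le1/\beta$.

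Put $s=b^0_x/b^0_z$ and $\theta^\pm=s(\varphi^\pm)$. Since $fb_z=g+\ddot z$, the thrust can be eliminated:

$$\ddot x^\pm=(g+\ddot z^\pm)\theta^\pm+d^\pm_x+r^\pm,\qquad |r^\pm|\le C\kappa\ell. \tag{22}$$

Here $r=f(b_x-\theta b_z)$, and its bound follows from (19). We have $|B_0|+|B_1|=\max|b^0_x|\le M$. Therefore $|s'|,|s''|\le CM$, and so $|\dot\theta^\pm|\le C\nu M$ and $|\ddot\theta^\pm|\le C\nu^2M$.

*Short window.* There is an interval of length $c/\nu$ on which $\theta^+$ has one sign and $|\theta^+|\ge M/2$. Averaging (22) over it with the weight $K$ gives

$$gM/2\le C\nu^2H+C\nu^2VM+C\ell .$$

For small $c_1$ the middle term is at most $gM/4$. Since $\ell\le C\nu^2H$, the first inequality of (20) follows.

*Long window.* Take $K$ on $[T/2,T]$. Let $\bar s$ be the mean of $s$, and let $\Psi$ be the periodic solution of $\Psi''=s-\bar s$ with mean zero. Then $|\Psi|,|\Psi'|\le CM$. For either flight,

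$$\int K(\theta-\bar s)\,dt=\int\frac{K\ddot\varphi}{\dot\varphi^2}\Psi'(\varphi)\,dt-\int\frac{\dot K}{\dot\varphi^2}\,d\Psi(\varphi).$$

The last integral is bounded by $\max|\Psi|$ times the total variation of $\dot K/\dot\varphi^2$, extended by zero. Consequently,

$$g\Big|\int K\theta^\pm-\bar s\Big|\le CgM\Big(\frac1{\nu^2T^2}+\frac{\sup|\ddot\varphi^\pm|}{\nu^2}\Big)\le\frac{CH}{T^2}+C\kappa\ell .$$

Average (22) for both flights and subtract. The terms $g\bar s$ cancel, and (16) and (18) give

$$\ell/2\le CH/T^2+C\nu^2VM+C\kappa\ell .$$

For small $\kappa_0$ the last term is absorbed. ∎

**B. Necessity**

Let $\kappa\le\kappa_0$ be a small constant. By continuity there is $T_0>0$ with
$$\kappa\,\omega(T_0)=g\min\{NT_0,\mu T_0^2\}.$$
Take $h_*=\max\{T_0,2LN/(g\mu)\}$ in Part A. We show that $(H,V)$ satisfies (A) or (B) for the modulus $\kappa\omega$.

Case one: the minimum is $NT_0$. Then $|b^\pm-b(0)|\le\kappa\omega(T_0)/g$ on $[0,T_0]$. Part 1) of Lemma A.1, with $\nu=0$, gives $H\ge c\,\omega(T_0)T_0^2$. This is (A) when $\kappa\le c$.

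In the remaining cases the minimum is $\mu T_0^2$. Put $\nu=|w(0)|\le N$, and let the axis of $b^0$ be that of $w(0)$.

Case two: $\nu T_0\le8\pi$. By (17), $|b^\pm-b^0(\nu t)|\le\mu T_0^2/2$. Part 1) of the lemma again gives (A).

Case three: $\nu T_0>8\pi$. Then $\kappa\omega(T_0)>g\mu T_0/\nu$. So there is $T\in(T_0,h_*]$ with $\kappa\ell=g\mu T/\nu$, where $\ell=\omega(T)$. Since $\mu T\le2\kappa\nu$, both flights have $\nu/2\le|w|\le2\nu$ on $[0,T]$.

For either flight put $\varphi=\int_0^t|w|$ and $n=w/|w|$. Then $|\ddot\varphi|\le\mu=\kappa\ell\nu/(gT)$ and $\int_0^T|\dot n|\le2\kappa\ell/g$. Let $O(t)$ be the rotation that starts at the identity and has angular velocity $n\times\dot n$. It takes $n(0)$ to $n(t)$. The vector $O^{-1}b$ rotates with angular velocity $|w|n(0)-O^{-1}(n\times\dot n)$. By (17), it stays within $\int_0^T|\dot n|$ of $b^0(\varphi)$. It also stays within $\int_0^T|\dot n|$ of $b$. This proves (19), so part 2) of the lemma applies.

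We have $\nu^2H\ge c\ell$. If $\nu^2V>c_1g$, then $\nu^2V\ge c\ell$ and $\nu^4HV\ge cg\ell$, which gives (B). Otherwise (20) holds, and there are two possibilities:

- $H\ge c\ell T^2\ge c\,\omega(T_0)T_0^2$, which gives (A).
- $\ell\le C\nu^2VM$. Then $M\le1/\beta$ gives $\nu^2V\ge c\ell$, and $gM\le C\nu^2H$ gives $\nu^4HV\ge cg\ell$. This is (B).

It remains to pass from $(H,V)$ to $W$. Condition (A) bounds $H$ below by a fixed positive number, because its first inequality fails for small $T$. Condition (B) bounds both $H$ and $V$ below by $\kappa\omega(1/N)/N^2$. Hence $W_h>0$, and we may take $H=W_h$. If $W_z>0$, take $V=W_z$. If $W_z=0$, a small $V$ excludes (B). This proves part 1) of Theorem 3.2.

**C. Sufficiency of (A)**

Use the level mode. Extend $\chi$ by 0 before $t_1$ and by 1 after $t_2$. Over a time $T$, the signal $\chi d$ changes by at most $2\ell$. After $t_2$ we have $|\ddot q|\le\ell$. So $\tilde d$ satisfies the hypotheses of Lemma 5.1, and so does $\hat d$ as long as $|Pa_h|\le\ell$.

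We have $|Pa_z|\le2C_1\ell$. While $|v|\le2C_1L$, this gives $|Pa_h|\le C\ell L/g\le\ell$ for large $C_*$. Lemma 5.1 then returns $|v|\le C_1L$. By continuity, (10) holds for all time.

It follows that $|w|\le C\ell/(gT)$, $|u|\le C\ell/(gT^2)$ and $|f-g|\le CL$. For large $C_*$, condition (A) for $C_*\omega$ makes the inputs admissible.

The error satisfies $\ddot y=v+\tilde d+Pa$. Hence $y_h=Y_h$, and $|y_h|\le C_1\ell T^2\le W_h/2$.

In the vertical channel, $|v_z+\tilde d_z|\le C_1\ell$. While $|\sigma|\le\sigma_0$, we have $|y_z|\le\sigma_0/k_z$ and $k_z|\dot y_z|\le C_1\ell/2$. Since $2\tanh1>3/2$, the variable $\sigma$ cannot leave $[-\sigma_0,\sigma_0]$. Thus $|y_z|\le C_1\ell/(4k_z^2)$, which is at most $W_z/2$ for large $k_z$ when $W_z>0$. When $W_z=0$, the equivalent control gives $y_z\equiv0$.

So (8) holds. Since $q$ reaches $W/2$ in finite time, (4) follows.

**D. Sufficiency of (B)**

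Halve the rate given by (B). Then $\nu\le N/2$ and $\nu T\ge1/2$, and the three displayed inequalities of (B) hold for $C_*\omega/16$. Use the coning mode with $\epsilon=1/4$.

Lemma 5.1 applies as in Part C. Since $Q$ is a smooth function of $v/g$, for large $C_*$,

$$|w|\le\nu+\frac{C\ell}{gT}\le N,\qquad |u|\le\frac{C\nu\ell}{gT}\le\mu .$$

Fix $\tau_1\in(0,1/4)$ with $(1+2\tau_1)\sqrt{1+\tau_1^2}\le F/g$. Take $\Delta=C_2\ell$ and $\tau=\min\{\tau_1,c_2\nu^2W_h/g\}$. The constants are chosen in the order $C_2$, $c_2$, $C_*$. From (B) and $L\le g/C_*$,

$$\frac{\ell}{\tau}\le\frac{C}{c_2C_*}\min\{g,\nu^2W_z\}. \tag{23}$$

By Lemma 5.2, $|Z|+|Z'|+|P|\le\tau_1g$ for large $C_*$. Also $|G-g|\le\tau_1 g$. Hence $f\in[0,F]$.

From (1) and (12),

$$\ddot y=v+\tilde d+\tau GQ\zeta+PQ(\hat z+\tau\zeta).$$

Differentiate $\xi$ twice. By (10), and because $|Z|,|Z'|\le g$ and $\nu T\ge1/2$, the terms that contain derivatives of $a$ or $GQ$ total at most $C\ell$. Hence
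$$|\ddot\xi-Z''a-\tau GQ\zeta|\le C\ell,$$
where $C$ does not depend on $C_2$. Subtracting gives $|X''-QA|\le C_2\ell=\Delta$ for a suitable $C_2$. The rotation $Q$ differs from the identity by at most $CL/g$, so $|QA-A|\le\Delta/4$ for large $C_*$. Lemma 5.2 now yields $|X|\le C\ell$. Therefore

$$\nu^2|y_h|\le C\Big(g\tau+\ell+\frac{L\ell}{g\tau}\Big),\qquad \nu^2|y_z|\le C\Big(\frac{\ell}{\tau}+L\tau\Big). \tag{24}$$

Consider the two terms that contain $L$. If $\omega\equiv2L$, both are at most $\ell$ for large $C_*$, by (23). If $L/g\le W_z/W_h\le g/L$, they are at most $C\nu^2W_h/(c_2C_*)$ and $c_2\nu^2W_z$, respectively. In either case, (23) and (24) give (8) when $c_2$ is small and $C_*$ is large. ∎

### Proof of Theorem 3.3

*Part 1).* Use the coning mode with a fixed axis. That is, take $v\equiv0$, $\nu=N$, $t_2=t_1$, $\gamma=\epsilon L$ and $\Delta=L$. Choose $\epsilon\le1/4$ with $(1+4\epsilon)/(1-\epsilon)^2\le1+\varepsilon$. No torque is used after $t_1$, and $X''-A=\tilde d$ has norm at most $(1+\epsilon)L$. Lemma 5.2 gives

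$$N^2|y_h|\le g\tau+C_\epsilon L,\qquad N^2|y_z|\le\frac{\pi(1+4\epsilon)L}{2\tau}+C_\epsilon L .$$

Set $g\tau=(1-\epsilon)N^2W_h/2$. The hypothesis on the product makes the first term of the vertical bound at most $(1-\epsilon)N^2W_z/2$. The hypotheses also give $L\le\delta N^2\min\{W_h,W_z\}$. So (8) holds for small $\delta$. Finally, $\tau\le\delta$ and $|P|\le C_\epsilon L/\tau\le C_\epsilon\delta g$, so the thrust is admissible.

*Part 2).* Apply Part A with $h_*=T$. Take $H$ and $V$ so close to $W_h/2$ and $W_z/2$ that $H\le\delta LT^2$ and $N^2H,N^2V\le\delta g$. Put $\nu=|w(0)|$ and $\varphi^\pm=\nu t$, and let $b^0$ rotate about $w(0)$. By (7) and (17), condition (19) holds with $\kappa=\delta$.

For small $\delta$, part 1) of Lemma A.1 excludes $\nu T\le8\pi$. Part 2) then gives $gM\le C\nu^2H$ and $L\le C\nu^2VM$. Therefore

$$0<M\le C\delta,\qquad L\le C\delta gM,\qquad (\nu T)^2\ge\frac{\nu^2H}{\delta L}\ge\frac{c}{\delta^2}. \tag{25}$$

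We first show that the slope is nearly sinusoidal. Let $n$ and $\alpha$ be the axis and the half-angle of the cone traced by $b^0$. Then
$$|\cos\alpha|\,|n_x|+\sin\alpha\sqrt{1-n_x^2}=\max|b^0_x|\le M .$$
The mean of $b^0_z$ is $n_z\cos\alpha\ge\beta$. Hence $|n_x|\le M/\beta$ and $\sin\alpha\le2M$. So $b^0_z$ is constant up to $O(M)$, and

$$s(\varphi)=s_0+s_1\cos(\varphi-\varphi_1)+O(M^2)\ \text{ in the }C^2\text{ norm},\qquad M=|s_0|+s_1+O(M^2),$$

with $s_1\ge0$. Both flights have the same function $\theta=s(\nu t)$.

*Short window.* Take $K$ of half-width $\pi/\nu$, centred at a time where $\cos(\nu t-\varphi_1)=\pm1$ has the sign of $s_0$. The weighted mean of this cosine is $\pm4/\pi^2$. Hence $|\int K\theta|\ge(4/\pi^2)(1-C\delta)M$. From (18), (22) and (25),

$$\frac{4}{\pi^2}(1-C\delta)gM\le\frac{4}{\pi^2}\nu^2H+C\nu^2VM+CL\le\frac4{\pi^2}\nu^2H+C\delta gM .$$

Thus

$$gM\le(1+C\delta)\nu^2H. \tag{26}$$

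*Long window.* Take $K$ on $[T/2,T]$, where $\pm d_x^\pm\ge(1-\delta)L$. By (25), $\int K|\cos(\nu t-\varphi_1)|\le2/\pi+C\delta$. Hence $\int K|\ddot\theta|\le(2/\pi+C\delta)\nu^2M$. Subtract the two equations (22), so that $g\theta$ cancels, and apply (18):

$$2(1-\delta)L\le\frac{128H}{T^2}+C\delta L+2\Big(\frac2\pi+C\delta\Big)\nu^2VM .$$

Thus

$$L\le(1+C\delta)\frac2\pi\nu^2VM. \tag{27}$$

Multiplying (26) by (27) and cancelling $M$ gives $gL\le(1+C\delta)(2/\pi)N^4HV$. Letting $H\downarrow W_h/2$ and $V\downarrow W_z/2$ proves the claim. ∎

### Proof of Lemma 5.1

By scaling, assume $T=1$. The characteristic polynomial of (9) is $(s+1)^5$. So each quantity in (10) is the convolution of $\hat d$ with a fixed, exponentially decaying measure on $[0,\infty)$. This gives the bound on $v$.

For a constant input, the equilibrium has $Y=v+\hat d=\dot v=\ddot v=0$. The measures of these four quantities therefore have total mass zero. In their convolutions we may replace $\hat d(t-s)$ by $\hat d(t-s)-\hat d(t)$, whose norm is at most $6\ell(1+s)$. This gives the remaining bounds. The estimates at time $t$ use the hypotheses only up to time $t$. ∎

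### Proof of Lemma 5.2

Write $\langle\cdot\rangle$ for the mean over one turn. For a horizontal unit vector $m$, we have $\langle\operatorname{sign}(m\cdot\zeta)\zeta\rangle=(2/\pi)m$. Choose $\psi$ and $\rho$ so that
$$\Big|\frac\pi2\langle\psi\tanh(\rho\,m\cdot\zeta)\,\zeta\rangle-m\Big|\le\epsilon\quad\text{for all }m .$$
The bounds on $Z$, $Z'$, $P$ and $A$ follow directly from (14).

Since $\langle(1-\cos2\varphi)\zeta\rangle=0$ and $\langle Z''\zeta\rangle=-\langle Z\zeta\rangle$, we get $|\langle A\rangle-U|\le\epsilon|U|$. Let $S_j$ be the value of $S$ at the start of turn $j$. Over that turn,

$$S_j\cdot\langle X''\rangle\le\big[-(1+4\epsilon)(1-\epsilon)+1+\epsilon\big]\Delta|S_j|\le-\epsilon\Delta|S_j| .$$

Let $E\ge\Delta$ be a bound on $|X''|$, with $E/\Delta$ depending only on $\epsilon$. Put $R=8\pi E^2/(\epsilon\Delta)$ and $k=\epsilon\Delta/(12R)$.

As long as $|S|\le3R$, we have $k|X|\le3R$ and $|X'|\le6R$, and so $|S'-X''|\le\epsilon\Delta/2$. Then $S$ changes by at most $4\pi E\le R/2$ within a turn. If $|S_j|\ge R$, then

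$$|S_{j+1}|^2\le|S_j|^2-2\pi\epsilon\Delta|S_j|+16\pi^2E^2\le|S_j|^2 .$$

By induction from $S_0=0$, we get $|S_j|\le3R/2$ and $|S|\le2R$. So the level $3R$ is never reached, and $|X|\le2R/k\le C_\epsilon\Delta$. ∎

### Proof of Theorem 5.1

*Part 1).* The bounds (8) hold from $t_1$ on, and $q$ comes to rest at $W/2$ in finite time. So $e$ enters the corridor and stays there.

The time $t_2$ is bounded independently of the initial state. So are $\ddot e$, $\ddot q$, and the differences $e-q$ and $\dot e-\dot q$ at $t_1$. Hence, up to time $t_2$, the quantities $|e-e(0)|$, $|q-e(0)|$ and $|\dot q|$ are at most a constant times $1+|\dot e(0)|$. After $t_2$, the minimum-time arc stays in $q_i\ge W_i/2$ provided that
$$q_i(t_2)-W_i/2\ge\dot q_i(t_2)^2/\gamma .$$
For large $D$, the clearance assumption gives this inequality, and it gives $e_i\ge0$ on $[0,t_2]$. Then (8) gives $e_i\ge0$ afterwards.

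*Part 2).* Take $p=p_0(t)(1,1,1)$, where $p_0(0)=\dot p_0(0)=0$ and $\ddot p_0$ is a small, smooth, nonnegative bump. Since $\omega(h)\ge\omega(1)\min\{h,1\}$, the bump can be chosen so that $\ddot p\in\mathcal D((\lambda-1)\omega)$.

The shifted error $e-p$ obeys (1) with the gust $d-\ddot p\in\mathcal D(\lambda\omega)$. Apply the assumed controller to it. Then $e_i\ge p_0\ge0$, where $p_0\to\infty$, while $\dot e$ stays bounded. The clearance condition of part 1) is therefore met in finite time. Switching to the controller of part 1) at the first such time is causal, and it attains $W$ without overshoot. ∎
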